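# Optimal Swap-Angle Calibration under Arbitrary Bounded Phase Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gross and Niu used quantum signal processing to estimate the swap angle $\theta$ of a two-qubit gate. With $T$ gate applications in circuits of depth $d\ll1/\theta$, and with constant gate phases, their estimator has variance about $1/(2T)$. They asked what is optimal when the phases drift and all circuits are allowed. We answer this question when both phases vary arbitrarily, from one application to the next, within ranges of size of order $D$. For $(Td)^{-1/2}\le\theta\le\pi/4$, the minimax mean squared error is
$$\frac1{Td}+D^2\min\Big\{\theta^2D^2,\frac1T\Big\}$$
up to absolute constants. At unlimited depth, the error thus follows the Heisenberg limit, stalls on a plateau, and then decreases again. We also determine the exact asymptotic risk: it is $\sin^2(D)/(4T)$ when the two drift amplitudes are positive and sum to $D\le\pi/2$. Finally, for $d\theta\le1$, we attain $1/(Td)+D^2/T$ up to logarithmic factors without ancillas, using only single-qubit gates between applications.

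## 1 Introduction

Gate calibration draws its precision from coherence: a small rotation becomes visible when it is applied many times. This gain is fragile when other parameters of the gate move during the experiment. In superconducting processors, the swap angle of a two-qubit gate is small and stable, while the single-qubit phases that accompany it drift.

Dong, Gross and Niu [1] addressed this difficulty with quantum signal processing calibration (QSPC). The method runs $2(2d-1)$ circuits of depth $d$ with $M$ shots each, so it applies the gate $T=2d(2d-1)M$ times. Their main theorem assumes constant phases and $d\theta\ll1$, and neglects higher-order terms. For the swap angle $\theta$ and the single-qubit phase $\varphi$, it gives
$$\operatorname{Var}(\hat\theta)\approx\frac1{8d^2M}\approx\frac1{2T},\qquad \operatorname{Var}(\hat\varphi)\approx\frac3{8d^4\theta^2M}\approx\frac3{2Td^2\theta^2}.\tag{1}$$
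These variances meet the Cramér–Rao bound for the chosen circuits. Robustness to drift is supported by simulation and experiment. The authors leave open the optimal precision under realistic errors, the optimization over circuits and measurements, and the regime of large $d\theta$.

We treat these three questions together for bounded phase drift. Our bounds concern the full mean squared error, including bias, and assume no statistical model for the drift.

### 1.1 Main results

On the logical qubit spanned by $|01\rangle$ and $|10\rangle$, the fermionic simulation gate (FsimGate) acts, up to a global phase, as
$$U(\theta,\varphi,\chi)=\begin{pmatrix}e^{-i\varphi}\cos\theta&-ie^{i\chi}\sin\theta\\-ie^{-i\chi}\sin\theta&e^{i\varphi}\cos\theta\end{pmatrix},\qquad\theta\in[0,\pi/2].\tag{2}$$
The drift model of [1, Section 6.2] draws the two phases of each application at random from intervals of equal width. We allow any sequence in such intervals, and we allow unequal widths.

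**Problem 1 (Calibration under phase drift).** There are $T$ time slots. In slot $t$ one may apply $U_t=U(\theta,\varphi_t,\chi_t)$ once, or skip it. The phases form an unknown fixed sequence with
$$|\varphi_t-\varphi|\le D_\varphi,\qquad|\chi_t-\chi|\le D_\chi .$$
The parameters $\theta,\varphi,\chi$ are unknown, and the bounds $D_\varphi,D_\chi\in[0,\pi/2]$ are known. The task is to estimate $\theta$, and $\varphi$ modulo $\pi$.

We write $D=D_\varphi+D_\chi$. For $1\le d\le T$, a *$(T,d)$-protocol* runs a sequence of circuits. Each circuit occupies at most $d$ consecutive slots, and this number is fixed when the circuit starts. Circuits may be chosen randomly and adaptively, but only classical information passes between them. Ancillas are allowed, and all operations other than $U_t$ are ideal.

An upper bound for every fixed sequence also holds for random drift with arbitrary correlations, provided the drift is independent of the protocol's randomness.

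**Theorem 2 (Optimal mean squared error).** There are absolute constants $C,c>0$ such that the following hold for all $T\ge d\ge1$ and all $D_\varphi,D_\chi$.

(a) There is a $(T,d)$-protocol, using $O(\log(2d))$ ancilla qubits, such that every instance of Problem 1 satisfies
$$\mathbb E(\hat\theta-\theta)^2\le C\Big(\frac1{Td}+D^2\min\Big\{D^2\sin^22\theta,\frac1T\Big\}\Big).\tag{3}$$
If $\theta\le\pi/4$, it also satisfies $\mathbb E|\hat\varphi-\varphi|^2\le C\big(1/(Td)+D^2\big)$.

(b) For every $\vartheta\in(0,\pi/4]$ and every $(T,d)$-protocol, some instance with $\theta\in[\vartheta/2,\vartheta]$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge c\Big(\min\Big\{\vartheta^2,\frac1{Td}\Big\}+D^2\min\Big\{\vartheta^2D_\chi^2,\frac1T\Big\}\Big).\tag{4}$$
Some instance with $\theta=\vartheta$ satisfies $\mathbb E|\hat\varphi-\varphi|^2\ge c\big(1/(Td)+D_\varphi^2\big)$.

For $\vartheta\ge(Td)^{-1/2}$, the bounds (3) and (4) match whenever $D_\varphi=O(D_\chi)$. This includes the equal widths used in [1].

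Compared with (1), the bound (3) has no restriction on $d\theta$, holds under drift, and is smaller by a factor of order at least $\min\{d,D^{-2}\}$. Without drift, the bound for $\varphi$ improves on (1) by a factor of order $1/(d\theta^2)$.

For $d=T\ge1/\theta$ and $D_\varphi=D_\chi$, the optimal root mean squared error has three regimes:

| Number of slots | Optimal error, up to constants |
|---|---|
| $T\le1/(\theta D^2)$ | $1/T$ |
| $1/(\theta D^2)\le T\le1/(\theta D)^2$ | $\theta D^2$ |
| $T\ge1/(\theta D)^2$ | $D/\sqrt T$ |

On the plateau, increasing the budget by a factor $1/\theta$ gains only a constant factor. In the last regime we can identify the constant.

**Theorem 3 (Exact asymptotic risk).** Fix $D_\varphi,D_\chi>0$ and a compact interval $\mathcal I\subset(0,\pi/2)$ with nonempty interior. Let $\mathcal R(T,d)$ be the infimum, over $(T,d)$-protocols, of the worst-case value of $\mathbb E(\hat\theta-\theta)^2$ over instances with $\theta\in\mathcal I$. Then, uniformly in $T\ge d$,
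$$\lim_{d\to\infty}T\,\mathcal R(T,d)=\tfrac14\sin^2D_*,\qquad D_*=\min\{D,\pi/2\}.$$

For example, the largest phase deviations simulated in [1] are $D_\varphi=D_\chi=0.3$. The optimal risk under this drift is asymptotically about $0.08/T$, whereas (1) gives $0.5/T$ without drift.

The preceding protocols use a small quantum memory. Most of the gain is also available in the regime of [1], with the operations allowed there.

**Theorem 4 (Calibration without ancillas).** Suppose $d\theta\le1$, $T\ge2$ and $T\ge d\log T$. There is a $(T,d)$-protocol on the two physical qubits alone such that
$$\mathbb E(\hat\theta-\theta)^2\le C(\log T)^4\Big(\frac1{Td}+\frac{D^2}T\Big).$$
Besides the unknown gate, each circuit uses only one CNOT for state preparation, single-qubit gates, and final single-qubit measurements.

The budget of QSPC always satisfies $T\ge d\log T$. By (4), for $\theta\ge(Td)^{-1/2}$ this bound is optimal up to the logarithmic factor if $dD^2\le1$ or $T\ge(\theta D_\chi)^{-2}$.

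The main obstacle in the upper bounds is bias. Coherent amplification responds to the average swap amplitude, and phase fluctuations can shorten that average by order $\theta D^2$. We instead regard each application as a measurement whose axis has the constant vertical component $\cos2\theta$. We then build statistics that are exactly linear in the axes and have variance below the shot-noise level.

**Algorithm 1 (Estimating the swap angle).**

1. Locate the measurement axis approximately (Lemma 9).
2. Use a random echo to project the axes onto a vertical plane, and locate the projected axis. This gives $\hat\theta_1$ (Lemma 10).
3. Randomly mix product and entangled probes around that axis to obtain an unbiased estimate of $\cos2\theta$. This gives $\hat\theta_2$ (Lemma 11).
4. Choose between $\hat\theta_1$ and $\hat\theta_2$ using independent depth-one data (Section 4.3).

### 1.2 Background and related works

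For a constant gate, Heisenberg scaling is well understood [3, 4, 5], as is the tradeoff $1/(Td)$ for phase and amplitude estimation [6, 7]. A refinement in [1] also reaches variance of this order, with a bias term. We do not claim the drift-free rate as new.

The journal version [2] of QSPC adds a quantum Cramér–Rao analysis of its circuits and an empirical method for larger angles. It still lists optimality under general errors and over general circuits as open.

The closest calibration method is matrix-element amplification by Gross et al. [8]. It uses dynamical decoupling to suppress low-frequency phase noise while amplifying the swap. Our echo is a randomized form of that idea, in the spirit of [9]. We add worst-case guarantees for gate-to-gate variation, remove the residual bias, and prove matching lower bounds.

For a fixed noisy channel, asymptotic limits follow from purification bounds [10, 11, 12]. Luo, Wang and Chen [13] show that unknown noise parameters can imitate a signal and destroy Heisenberg scaling. Hu et al. [14] treat time-dependent Hamiltonians with finitely many unknown nuisance parameters. Our lower bounds use the purification method and a mechanism related to [13]. Problem 1, however, has two new nuisance parameters in every slot. Its plateau is also a finite-sample effect, which a local Fisher information calculation does not detect.

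Our probes are the states of Yurke, McCall and Klauder [15] and spin-squeezed states [16]. We also use sequential state preparation [17], online gradient ascent [18], and signed extrapolation as in error mitigation [19].

### 1.3 Discussion and open questions

When $D_\chi\ll D_\varphi$, the bounds (3) and (4) can differ, and we do not determine the optimal rate throughout that range. We also do not know whether (3) is attainable without ancillas.

Our model keeps $\theta$ constant and excludes depolarizing and readout errors. The estimator $\hat\theta_2$ extracts information from rare outcomes, so these errors need a separate analysis. The constants in Theorems 2 and 4 are not optimized, and we make no claim of an experimental advantage at small depth.

## 2 Preliminaries

### 2.1 The FsimGate and logical operations

The full FsimGate acts by phases on $|00\rangle$ and $|11\rangle$. Our protocols never populate these states. In the lower bounds we fix these phases and allow protocols to use the whole space.

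Let $X,Y,Z$ be the logical Pauli matrices, and put $P(a)=a_xX+a_yY+a_zZ$ for $a\in\mathbb R^3$. The logical Pauli matrices are the restrictions of $X\otimes X$, $Y\otimes X$ and $Z\otimes I$, so each can be measured by single-qubit measurements. Logical $Z$ rotations, and $P(\nu)$ for horizontal unit vectors $\nu$, are products of single-qubit gates. Any logical state can be prepared with one CNOT.

### 2.2 Statistical inequalities

The *affinity* of two probability laws is $\int\sqrt{dp\,dp'}$. Measuring two pure states gives laws whose affinity is at least the modulus of their inner product.

*Two-point bound.* If two hypotheses have parameter values at distance $\Delta$ and data laws of affinity at least $7/8$, then every estimator has mean squared error at least $\Delta^2/16$ under one of them. Indeed, their total variation distance is below $1/2$, so every test errs with probability at least $1/4$ under one hypothesis.

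*Van Trees inequality* [20]. Consider a smooth model with real parameter $x$ and Fisher information $I(x)$. Let $\pi_0$ be a smooth, compactly supported prior density with finite Fisher information $I(\pi_0)$. For a smooth function $\theta(x)$,
$$\int\mathbb E_x(\hat\theta-\theta(x))^2\pi_0(x)\,dx\ge\frac{(\int\theta'\pi_0)^2}{\int I\pi_0+I(\pi_0)}.\tag{5}$$
For a measurement of a smooth pure-state family $\Psi_x$, one has $I(x)\le4\|\partial_x\Psi_x\|^2$.

### 2.3 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The coordinate vectors are $\hat x,\hat y,\hat z$. We put
$$r=\sin2\theta,\quad\varepsilon=(Td)^{-1/2},\quad\beta_t=\varphi_t+\chi_t,\quad\beta=\varphi+\chi,\quad e_\beta=(\sin\beta,\cos\beta,0).$$
On $\ell$ qubits, $P_t(a)$ acts on qubit $t$, and $|k\rangle$ denotes the normalized symmetric state of Hamming weight $k$. A bar denotes an average.

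For $y\in\mathbb R$, let $\Theta(y)$ be half the arccosine of $y$ clipped to $[-1,1]$. The sine is concave on $[0,\pi]$, so its average over any subinterval with endpoint $2\theta$ is at least $r/2$. Hence
$$r\,|\Theta(y)-\theta|\le|y-\cos2\theta|.\tag{6}$$

## 3 Analytical structure of the probe circuits

### 3.1 Exact representation as a measurement

For $|a|\le1$, a *readout with axis $a$* is the qubit measurement with outcomes $\pm1$ and effects $(I\pm P(a))/2$.

**Lemma 5.** Applying $U_t$ and measuring $Z$ is a readout with axis
$$n_t=\cos2\theta\,\hat z+r\,e_{\beta_t}.$$
Let $\nu$ be a unit vector. Suppose that, with probability $1/2$, we apply $P(\nu)$ before the gate and negate the outcome. This *echoed* readout has axis $n_t-(n_t\cdot\nu)\nu$.

*Proof.* By (2), the first row of $U_t^\dagger ZU_t$ is $(\cos2\theta,\,-ire^{i\beta_t})$, so this matrix is $P(n_t)$. The second claim follows from $P(\nu)P(n)P(\nu)=P(2(n\cdot\nu)\nu-n)$. ∎

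Echoes in different slots always use independent coins.

**Lemma 6.** Read out the qubits of an $\ell$-qubit state $\Psi$ with axes $a_1,\dots,a_\ell$. Let $S$ be the sum of the outcomes, and put $A=\sum_tP_t(a_t)$. For every real $y$,
$$\mathbb ES=\langle\Psi|A|\Psi\rangle,\qquad\mathbb E(S-y)^2=\sum_t(1-|a_t|^2)+\|(A-y)\Psi\|^2.$$

*Proof.* For $s\ne t$, the product of outcomes $s$ and $t$ has mean $\langle P_s(a_s)P_t(a_t)\rangle$. Each outcome squares to $1$, while $P_t(a_t)^2=|a_t|^2I$. Expanding the square proves the claim. ∎

### 3.2 Three probe states

All our probes are permutation symmetric. After any number of their qubits have been released, the remaining ones lie in a symmetric subspace of dimension at most $\ell+1$. A probe can therefore be emitted one qubit at a time from $O(\log(2\ell))$ ancillas, as in [17]. Each emitted qubit is encoded in the physical pair and read out in its own slot.

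**Lemma 7.** Let $m,u$ be orthonormal. Suppose that $|a_t-m|\le\rho$ and $1-m\cdot a_t\le h$ throughout a block of $\ell$ slots. One may always take $h=\rho$.

(a) For the product probe with Bloch vector $m$, the statistic $F=S/\ell-1$ satisfies
$$\mathbb EF=m\cdot\bar a-1,\qquad\mathbb EF^2\le2h/\ell+h^2.$$

(b) If $\ell$ is odd, there is a symmetric probe, depending only on $m$ and $u$, for which $G=2S/(\ell+1)$ satisfies
$$\mathbb EG=u\cdot\bar a,\qquad\mathbb EG^2\le(2/\ell+4\rho)^2.$$

*Proof.* In (a), the outcomes are independent with means $m\cdot a_t\in[1-h,1]$. Their variances are at most $2h$.

For (b), choose the qubit basis in which $P(m)=Z$ and $P(u)=X$. Take the Yurke state $\Psi=(|k\rangle+|k+1\rangle)/\sqrt2$ with $k=(\ell-1)/2$. The means of $\sum Y_t$ and $\sum Z_t$ vanish, and
$$\Big\langle\sum_tX_t\Big\rangle=\sqrt{(k+1)(\ell-k)}=\frac{\ell+1}2.$$
By symmetry each qubit has Bloch vector $\frac{\ell+1}{2\ell}u$, which gives the mean of $G$.

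Since $\|\sum_tZ_t\Psi\|=1$, we have $\|A\Psi\|\le1+\ell\rho$. Also $1-|a_t|^2\le2\rho$. Lemma 6 gives
$$\mathbb ES^2\le2\ell\rho+(1+\ell\rho)^2\le(1+2\ell\rho)^2.\qquad∎$$

The third probe is needed only for the exact constant.

**Lemma 8.** For every $\gamma\in(0,1)$ and all sufficiently large $\ell$, there is $\mu\in[1-\gamma,1]$ with the following property. For each horizontal unit vector $u$ there is a symmetric probe such that, for all $\theta$ and all axes $a_t=\cos2\theta\,\hat z+x_tu$ with $|x_t|\le r$,
$$\mathbb ES=\ell\mu\cos2\theta,\qquad\operatorname{Var}S\le\ell\,(r^2-\bar x^2+\gamma).$$

*Proof.* Rotate about $\hat z$ so that $u=\hat x$, and fix $\tau>0$. Let $\mathsf a$ be the annihilation operator of a harmonic oscillator. A squeezed vacuum is supported on even levels, has exponentially decaying coefficients, and can have arbitrarily small $\langle(\mathsf a+\mathsf a^\dagger)^2\rangle$. Truncating it gives a finitely supported unit vector $\psi$ on even levels with $\|(\mathsf a+\mathsf a^\dagger)\psi\|<\tau$.

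Take $\Psi=\sum_k\psi_k|k\rangle$. By parity, each qubit has Bloch vector $\mu\hat z$, where $\mu=1-\frac2\ell\sum_kk|\psi_k|^2\to1$. This gives the mean of $S$.

We have
$$\sum_tX_t|k\rangle=\sqrt{(k+1)(\ell-k)}\,|k+1\rangle+\sqrt{k(\ell-k+1)}\,|k-1\rangle.$$
Thus $\|\sum_tX_t\Psi\|/\sqrt\ell\to\|(\mathsf a+\mathsf a^\dagger)\psi\|$, while $\|(\sum_tZ_t-\ell\mu)\Psi\|$ stays bounded. For large $\ell$, the sum of these two norms is at most $\tau\sqrt\ell$.

Put $v=\ell^{-1}\sum_t(x_t-\bar x)^2\le1$. Positivity of $\langle(\sum_tX_t)^2\rangle$ gives $\langle X_1X_2\rangle\ge-1/(\ell-1)$. By symmetry,
$$\Big\|\sum_t(x_t-\bar x)X_t\Psi\Big\|^2=\ell v\,(1-\langle X_1X_2\rangle)\le\frac{\ell^2v}{\ell-1}.$$
Lemma 6 and the triangle inequality now yield
$$\frac{\operatorname{Var}S}\ell\le r^2-\bar x^2-v+\Big(\tau+\sqrt{\tfrac{\ell v}{\ell-1}}\Big)^2\le r^2-\bar x^2+\frac1{\ell-1}+3\tau+\tau^2.$$
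Choose $\tau$ small and then $\ell$ large. ∎

## 4 Robust estimator against phase drift

### 4.1 Locating the measurement axis

**Lemma 9.** Suppose $N$ slots provide readouts with fixed axes satisfying $|a_t-w|\le b$, where the unit vector $w$ and the number $b$ are unknown. Using circuits of at most $d$ slots, one can find a unit vector $m$ with
$$\big(\mathbb E|m-w|^4\big)^{1/2}\lesssim V:=\frac1{N\min\{d,N\}}+b^2.$$

*Proof.* We first bound the second moment by a doubling scheme. Fix $K=4608$ and any unit vector $m_{-1}$. In round $j\ge0$, let $\ell_j$ be the largest odd integer at most $\min\{d,2^j\}$. Put
$$K_j=\lfloor K2^j/\ell_j\rfloor,\qquad\eta_j=\frac1{2^j\min\{d,2^j\}}.$$
Then $K_j\ge K$ and $K_j\ell_j^2\ge K/(4\eta_j)$.

Complete $m_{j-1}$ to an orthonormal basis $m_{j-1},u,u'$. Run $K_j$ blocks of length $\ell_j$ for each of the corresponding statistics $F,G,G'$ of Lemma 7. Set
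$$v=(1+\bar F)m_{j-1}+\bar Gu+\bar G'u',\qquad m_j=v/|v|,$$
with $m_j$ an arbitrary unit vector if $v=0$. In all cases $|m_j-w|\le2|v-w|$.

Write $E_j=|m_j-w|$ and apply Lemma 7 with $\rho=h=E_{j-1}+b$. Given the past, each coordinate of $v$ has bias at most $b$ and variance at most $48(\ell_j^{-2}+E_{j-1}^2+b^2)/K_j$. Therefore
$$\mathbb EE_j^2\le\tfrac18\mathbb EE_{j-1}^2+\tfrac12\eta_j+13b^2.$$
Since $E_{-1}^2\le4$ and $\eta_{j-1}\le4\eta_j$ for $j\ge1$, induction gives $\mathbb EE_j^2\le\eta_j+15b^2$.

Rounds $0,\dots,J$ use at most $6K2^J$ slots. Taking the largest $J$ with $6K2^J\le N/5$ gives second moment $O(V)$. If no such $J$ exists, the lemma is trivial.

For the fourth moment we use the standard median trick. Run the scheme five times on disjoint slots. Return the output that is the centre of the smallest ball containing three outputs.

Let $E$ be the third smallest of the five errors. The selected ball has radius at most $2E$ and contains an output of error at most $E$. The returned error is thus at most $3E$. Independence and Markov's inequality give $\Pr(E>y)\lesssim(V/y^2)^3$, so $\mathbb EE^4\lesssim V^2$. ∎

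For Theorem 2(a), split the slots into six parts of length $N=\lfloor T/6\rfloor$. We may assume that $T$ exceeds an absolute constant. Then $1/(N\min\{d,N\})\lesssim\varepsilon^2$.

The axes $n_t$ fluctuate by order $rD$. An echo reduces this to order $rD^2$ without changing their vertical component.

**Lemma 10.** Using two parts, one can select an echo and a unit vector $m$ with the following property. There is a random variable $\rho\le4$, determined by these parts and the instance, such that
$$\mathbb E\rho^2\lesssim\varepsilon^2+r^2D^4.$$
The echoed axes $a_t$ satisfy, for all $t$,
$$\hat z\cdot a_t=\cos2\theta,\qquad|a_t-m|\le\rho,\qquad1-m\cdot a_t\le\rho(r+\rho).\tag{7}$$
Moreover $\sqrt{1-m_z^2}\le r+\rho$, and $\hat\theta_1=\Theta(m_z)$ satisfies $|\hat\theta_1-\theta|\le\rho$.

*Proof.* The axes $n_t$ lie within $rD$ of $n=\cos2\theta\,\hat z+re_\beta$. Lemma 9 gives a unit vector $m'$ with $\mathbb E|m'-n|^4\lesssim\varepsilon^4+r^4D^4$.

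Choose $\beta_0$ so that the horizontal part of $m'$ is a nonnegative multiple of $e_{\beta_0}$. Let $\delta\in[0,\pi]$ be the circular distance between $\beta_0$ and $\beta$. The distance from a point to a ray gives
$$|m'-n|\ge r\sin(\min\{\delta,\pi/2\})\ge r\delta/\pi.\tag{8}$$

Use the echo $\nu=\hat z\times e_{\beta_0}$, and put $w=\cos2\theta\,\hat z+re_{\beta_0}$. By Lemma 5,
$$a_t=w-g_te_{\beta_0},\qquad0\le g_t=r\big(1-\cos(\beta_t-\beta_0)\big)\le g:=r\min\{2,D^2+\delta^2\}.$$
If $r<\varepsilon$, then $g\le2\varepsilon$. Otherwise (8) gives
$$\mathbb Eg^2\lesssim r^2D^4+r^{-2}\,\mathbb E|m'-n|^4\lesssim\varepsilon^2+r^2D^4.$$

Conditionally on the first part, apply Lemma 9 to the echoed readouts of the second part, with $b=g$. Call the result $m$ and put $\rho=|m-w|+g$. The bounds on $\rho$ and the first two claims in (7) follow. For the third,
$$1-m\cdot a_t=\tfrac12|m-w|^2+g_t\,m\cdot e_{\beta_0}\le\tfrac12|m-w|^2+g\,(r+|m-w|)\le\rho(r+\rho).$$
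Finally, the horizontal parts of $m$ and $w$ differ by at most $\rho$, and their polar angles differ by at most $\pi\rho/2$. ∎

### 4.2 Removing the bias

Let $\ell$ be the largest odd integer at most $\min\{d,N,\max\{1,D^{-2}\}\}$. Then
$$\ell D^2\lesssim1,\qquad\frac1{T\ell}\lesssim\varepsilon^2+\frac{D^2}T.\tag{9}$$
Write $\hat z=m_zm+r_0u$, where $u\perp m$ is a unit vector and $r_0=\sqrt{1-m_z^2}$.

Divide the third part into $\lfloor N/\ell\rfloor$ blocks of echoed readouts. For each block, toss a fair coin to choose one of the probes in Lemma 7, and record
$$W=\begin{cases}m_z+2m_zF&\text{for the product probe},\\m_z+2r_0G&\text{for the Yurke probe}.\end{cases}$$
The coin ensures that both statistics sample the same drift in expectation. Put $\hat\theta_2=\Theta(\bar W)$.

**Lemma 11.** The estimator $\bar W$ is unbiased for $\cos2\theta$. If $r>0$, then
$$\mathbb E(\hat\theta_2-\theta)^2\lesssim\varepsilon^2+\frac{D^2}T+\frac{\ell\varepsilon^2}{Tr^2}.$$

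*Proof.* Condition on the first two parts. For each block, Lemma 7 and (7) give
$$\mathbb EW=m_z\,m\cdot\bar a+r_0\,u\cdot\bar a=\hat z\cdot\bar a=\cos2\theta.$$
Put $h=\rho(r+\rho)$. Using $\rho\le4$, $r\le1$ and $2r\rho/\ell\le r^2/\ell^2+\rho^2$, we get
$$\operatorname{Var}W\le\mathbb E(W-m_z)^2\lesssim\frac h\ell+h^2+(r+\rho)^2\Big(\frac1\ell+\rho\Big)^2\lesssim\frac{r^2}{\ell^2}+\rho^2.$$
The blocks are conditionally independent, and their number is of order $T/\ell$. Removing the conditioning,
$$\mathbb E(\bar W-\cos2\theta)^2\lesssim\frac\ell T\Big(\frac{r^2}{\ell^2}+\varepsilon^2+r^2D^4\Big).$$
Now apply (6) and (9). ∎

### 4.3 Combining the estimators

*Proof of Theorem 2(a).* In each slot of the fourth part, prepare the logical state $|0\rangle$, apply the gate and measure $Z$. Pair the slots, and let $Q$ count the pairs with different outcomes. For every drift sequence,
$$Q\sim\operatorname{Binomial}(\lfloor N/2\rfloor,r^2/2),\qquad\lambda:=\mathbb EQ\asymp Tr^2.\tag{10}$$
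The count $Q$ is independent of $(\hat\theta_1,\hat\theta_2)$. Output $\hat\theta_2$ if $QD^2\ge1$, and $\hat\theta_1$ otherwise.

By Markov's inequality, $\hat\theta_2$ is selected with probability at most $\min\{1,\lambda D^2\}$. It is never selected if $r=0$. By Lemma 11, its contribution to the risk is
$$\lesssim\varepsilon^2+D^2\min\{r^2D^2,1/T\}+\ell D^2\varepsilon^2,$$
and the last term is $O(\varepsilon^2)$ by (9).

The contribution of $\hat\theta_1$ is $\lesssim(\varepsilon^2+r^2D^4)\Pr(QD^2<1)$. If $\lambda D^2\le2$, then $r^2D^2\lesssim1/T$, so this has the order in (3). If $\lambda D^2>2$, Chebyshev's inequality gives $\Pr(QD^2<1)\le4/\lambda$. The contribution is then $\lesssim\varepsilon^2+D^4/T$. This also has the order in (3), because $D\le\pi$ and $1/T\lesssim r^2D^2$.

For $\varphi$, put $U=U(\theta,\varphi,\chi)$, so that $\|U_t-U\|\le D$. Measuring $X$ or $Y$ after the gate gives readouts whose axes are within $2D$ of those of $U^\dagger XU$ or $U^\dagger YU$. Apply Lemma 9 to these readouts in the last two parts. This estimates
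$$\langle0|U^\dagger(X+iY)U|1\rangle=2\cos^2\theta\,e^{2i\varphi}\tag{11}$$
with mean squared error $O(\varepsilon^2+D^2)$. For $\theta\le\pi/4$, the modulus of (11) is at least $1$. Let $\hat\varphi$ be half the argument of the estimate. The planar inequality used in (8) completes the proof. ∎

### 4.4 Attaining the exact constant

A preliminary estimate of $\beta$ may be wrong by $D$, since the drift can change after that estimate is made. To avoid losing a constant factor, we update the squeezing direction by online gradient ascent [18].

*Proof of the upper bound in Theorem 3.* Fix $\gamma,\ell,\mu$ as in Lemma 8, and let $d\ge\ell+1$. Form $B=\lfloor T/(\ell+1)\rfloor$ blocks of $\ell+1$ slots. Let $v_j$ be the average horizontal part of $n_t$ in block $j$.

We maintain a vector $p_j$ in the horizontal unit disc, starting from $p_1=0$. Put $u_j=p_j/|p_j|$, or $u_j=\hat x$ if $p_j=0$. In block $j$, do the following.

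1. Choose a slot and a vector $e\in\{\hat x,\hat y\}$ uniformly. In that slot, read out a state with Bloch vector $e$, without echo. Let $H_j$ be $2e$ times the outcome.
2. In the other slots, use the probe of Lemma 8 for $u_j$, with echo $\hat z\times u_j$. Record $W_j=S/(\ell\mu)$.
3. Let $p_{j+1}$ be the projection of $p_j+\eta H_j$ onto the disc, where $\eta=1/(2\sqrt B)$.

We have $|H_j|=2$, and the mean of $H_j$ given the past is $v_j$. Projection onto the disc does not increase distance to $e_\beta$, so
$$|p_{j+1}-e_\beta|^2\le|p_j-e_\beta|^2+2\eta H_j\cdot(p_j-e_\beta)+4\eta^2.$$
Summing gives $\sum_jH_j\cdot(e_\beta-p_j)\le2\sqrt B$. Also $e_\beta\cdot v_j\ge r\cos D$. Taking expectations and using Jensen's inequality,
$$\frac1B\sum_j\mathbb E(p_j\cdot v_j)^2\ge r^2\cos^2D_*-\frac4{\sqrt B}.\tag{12}$$
For $D>\pi/2$ this inequality is trivial.

Given the past and the choice in step 1, Lemma 8 applies with $x_t=u_j\cdot n_t$. Hence the variables $W_j-\cos2\theta$ are bounded martingale differences. Omitting one slot changes the block average by at most $2/\ell$, so
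$$\bar x^2\ge(u_j\cdot v_j)^2-4/\ell\ge(p_j\cdot v_j)^2-4/\ell.$$
Together with (12), this gives
$$\mathbb E(\bar W-\cos2\theta)^2\le\frac{r^2\sin^2D_*+\gamma+4/\ell+4/\sqrt B}{B\ell\mu^2}.$$

Put $\hat\theta=\Theta(\bar W)$ and let $T\to\infty$ with $\ell$ fixed. By Azuma's inequality, $|\bar W-\cos2\theta|\le B^{-1/4}$ except with probability $o(1/T)$. On this event, uniformly for $\theta\in\mathcal I$,
$$(\hat\theta-\theta)^2\le(1+o(1))\frac{(\bar W-\cos2\theta)^2}{4r^2}.$$
Thus $T$ times the worst-case risk has limit superior at most
$$\frac{\ell+1}{4\ell\mu^2}\Big(\sin^2D_*+\frac{\gamma+4/\ell}{\min_{\theta\in\mathcal I}\sin^22\theta}\Big).$$
Taking $\gamma$ small and $\ell$ large proves the upper bound. ∎

## 5 Lower bounding the performance of all protocols

### 5.1 A least favourable drift

Let $U=U(\theta,\varphi_*,\chi_*)$ with $|\varphi_*|\le D_\varphi$ and $|\chi_*|\le D_\chi$. Its *mirror drift* uses, independently and with equal probability in each slot, either $U$ or
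$$XUX=U(\theta,-\varphi_*,-\chi_*).$$
Every realization is an instance of Problem 1 with $\varphi=\chi=0$. A lower bound on the average risk therefore holds for some fixed sequence.

One application is purified by the isometry
$$\mathsf V=\big(U\otimes|0\rangle+XUX\otimes|1\rangle\big)/\sqrt2.$$
Outside the logical subspace, or when the slot is skipped, $\mathsf V$ acts in a way that does not depend on $U$. Purify also the randomness and intermediate measurements of the protocol. Its final state $\Psi$ is then produced by $T$ copies of $\mathsf V$, interleaved with fixed isometries.

**Lemma 12.**

(a) If $U^\dagger U'=\kappa I+iP(w)$ with $\kappa$ real and $w_x=0$, then the final states for the two mirror drifts satisfy $|\langle\Psi|\Psi'\rangle|\ge1-T(1-\kappa)$.

(b) For the family $U_x=Ue^{ixY}$, the final state satisfies $\|\partial_x\Psi_x\|^2\le T$.

*Proof.* In (a), on the logical subspace,
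$$\mathsf V^\dagger\mathsf V'=\tfrac12(U^\dagger U'+XU^\dagger U'X)=\kappa I.$$
Elsewhere this operator is the identity. Each slot thus changes the inner product by at most $1-\kappa$, and the fixed isometries preserve it.

In (b), $\mathsf V^\dagger\partial_x\mathsf V=\frac i2(Y+XYX)=0$ and $\|\partial_x\mathsf V\|\le1$. For any intermediate state $\Phi$, the two terms of
$$\partial_x(\mathsf V\Phi)=(\partial_x\mathsf V)\Phi+\mathsf V\partial_x\Phi$$
are therefore orthogonal. Each slot increases the squared norm of the derivative by at most $1$. ∎

### 5.2 Finite budgets

*Proof of Theorem 2(b).* It suffices to prove each term of (4) separately.

*The depth term.* Take constant zero phases and the angles $\vartheta$ and $\vartheta-\Delta$, where $\Delta=\frac12\min\{\vartheta,\varepsilon\}$. The two gates differ by at most $\Delta$ in norm.

The purified outputs of a circuit with $k\le d$ slots differ by at most $k\Delta$. Its outcome laws therefore have affinity at least $1-kd\Delta^2/2$. Condition on the first circuit and induct on the remaining number of slots. The full transcripts then have affinity at least $1-Td\Delta^2/2\ge7/8$, and the two-point bound applies.

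*The drift term.* Put
$$\varphi_*=\frac{D_\varphi}4,\qquad\chi_*=\frac{D_\chi}4,\qquad\beta_*=\frac D4\le\frac\pi4,\qquad\eta=\frac14\min\Big\{D_\chi,\frac1{\vartheta\sqrt T}\Big\}\le\beta_*.$$
Define $\theta'\le\vartheta$ by
$$\tan\theta'\cos(\beta_*-\eta)=\tan\vartheta\cos\beta_*.\tag{13}$$
Since $\tan\theta'\ge\tan\vartheta/\sqrt2\ge\tan(\vartheta/2)$, we have $\theta'\ge\vartheta/2$.

Take $U=U(\vartheta,\varphi_*,\chi_*)$ and $U'=U(\theta',\varphi_*,\chi_*-\eta)$. Multiplying the matrices gives $U^\dagger U'=\kappa I+iP(w)$, where
$$\begin{aligned}\kappa&=\cos\vartheta\cos\theta'+\sin\vartheta\sin\theta'\cos\eta,\\w_x&=\sin\vartheta\cos\theta'\cos\beta_*-\cos\vartheta\sin\theta'\cos(\beta_*-\eta).\end{aligned}$$
By (13), $w_x=0$ and
$$\tan\vartheta-\tan\theta'=\tan\vartheta\;\frac{2\sin(\beta_*-\eta/2)\sin(\eta/2)}{\cos(\beta_*-\eta)}.$$
The right side is $\gtrsim\vartheta D\eta$ and is at most $\eta\tan\vartheta$. The derivative of $\arctan$ lies in $[1/2,1]$ on $[0,1]$, so
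$$\vartheta D\eta\lesssim\vartheta-\theta'\le\tfrac4\pi\vartheta\eta.$$
It follows that
$$1-\kappa=1-\cos(\vartheta-\theta')+\sin\vartheta\sin\theta'(1-\cos\eta)\le2\vartheta^2\eta^2\le\frac1{8T}.$$
Lemma 12(a) and the two-point bound give risk $\gtrsim\vartheta^2D^2\eta^2$, which is the second term of (4).

*The phase.* The depth argument, applied to two constant values of $\varphi$ at distance $\varepsilon/2$, gives risk $\gtrsim\varepsilon^2$. The sequence $\varphi_t=0$ is compatible with both $\varphi=D_\varphi/2$ and $\varphi=-D_\varphi/2$, which gives risk $\gtrsim D_\varphi^2$. ∎

### 5.3 Asymptotic regime

*Proof of the lower bound in Theorem 3.* Choose $\theta_*$ in the interior of $\mathcal I$, $\varphi_*\in(0,D_\varphi)$ and $\chi_*\in(0,D_\chi)$. Put $\beta_*=\varphi_*+\chi_*$.

For small $|x|$, the gate $U_x=U(\theta_*,\varphi_*,\chi_*)e^{ixY}$ has smooth parameters that remain in these ranges. Computing the $Z$ component of $U_x^\dagger ZU_x$ with Lemma 5 gives
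$$\cos2\theta(x)=\cos2\theta_*\cos2x-\sin2\theta_*\sin\beta_*\sin2x.$$
Hence $\theta'(0)=\sin\beta_*$.

By Lemma 12(b), every protocol has Fisher information at most $4T$ under the mirror drift of $U_x$. Apply (5) with a fixed prior supported near $0$ and let $T\to\infty$. Then shrink the support of the prior. This gives
$$\liminf_{T\to\infty}\ \inf_{d\le T}T\,\mathcal R(T,d)\ge\tfrac14\sin^2\beta_*.$$
Letting $\beta_*\to D_*$ completes the proof of Theorem 3. ∎

## 6 Analysis of circuits without ancillas

On a single logical qubit, the response of a deep circuit is nonlinear in the individual gates. We recover its linear part by skipping gates at random and differentiating with respect to the probability of using a slot. Throughout this section, $L=\lceil\log_2T\rceil$.

### 6.1 Extracting the linear response

**Lemma 13.** Suppose that a known angle $\varphi_0$ satisfies $\theta+\sin^2(\varphi_t-\varphi_0)\lesssim1/\ell$ throughout a block of $\ell$ slots. For each horizontal unit vector $u$, there is a random circuit of the kind allowed in Theorem 4 whose output $G$ satisfies
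$$|G|\le\frac{2L^2}\ell,\qquad|\mathbb EG-u\cdot\bar n|\lesssim\frac{L^2}{T\ell}.$$

*Proof.* Let $O_t$ be the Bloch rotation of $e^{i\varphi_0Z}U_t$. By Lemma 5, $\hat z^\top O_t=n_t^\top$. Thus $\hat z^\top O_tu=u\cdot n_t$, and both $|\hat z^\top O_tu|$ and $|u^\top O_t\hat z|$ are at most $r$. The trace of the unitary determines its rotation angle, and gives, for every unit vector $e$,
$$0\le1-e^\top O_te\le2\big(1-\cos^2\theta\cos^2(\varphi_t-\varphi_0)\big)\lesssim1/\ell.$$

Conjugate this gate by $P(\hat z\times u)$ with probability $1/2$. The averaged Bloch map preserves $\operatorname{span}\{u,\hat z\}$ and acts there as the compression $M_t$ of $O_t$. The preceding bounds give $\|M_t-I\|\lesssim1/\ell$.

Prepare the Bloch vector $u$, use each slot independently with probability $p$, and measure $Z$. The mean outcome is the ordered product
$$f(p)=\hat z^\top\prod_{t=\ell}^{1}\big(I+p(M_t-I)\big)u,\qquad\text{with}\quad f'(0)=\ell\,u\cdot\bar n.$$
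The coefficient of $p^k$ has modulus at most $C^k/k!$. Hence $f$ differs on $[0,1]$ from its Taylor polynomial of degree $L$ by at most $e^{2C}2^{-L}\lesssim1/T$.

Let $p_j=\sin^2(j\pi/(2L))$ for $0\le j\le L$. Let $w_j$ be the derivative at $0$ of the corresponding Lagrange basis polynomial. Then $q'(0)=\sum_jw_jq(p_j)$ for every polynomial $q$ of degree at most $L$.

The product formula for the Lagrange basis shows that $w_j$ has sign $(-1)^{j+1}$. The Chebyshev polynomial $q(p)=\cos(L\arccos(1-2p))$ has $q(p_j)=(-1)^j$ and $q'(0)=-2L^2$. Therefore $\sum_j|w_j|=2L^2$.

Choose $j$ with probability $|w_j|/(2L^2)$ and run the circuit with $p=p_j$. Let $G$ be the outcome multiplied by $2L^2\operatorname{sgn}(w_j)/\ell$. Then
$$\ell\,\mathbb EG=\sum_jw_jf(p_j)=f'(0)+O(L^2/T).\qquad∎$$

### 6.2 The estimator

*Proof of Theorem 4.* If $d<8$, use $T$ depth-one circuits with input $|0\rangle$. Their mean outcome is unbiased for $\cos2\theta$ and has variance $r^2/T$. By (6) the risk is at most $1/T$, and the estimate is exact if $r=0$.

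Assume now that $d\ge8$, so that $r\le2/d\le1/4$, and that $T$ exceeds an absolute constant. Use five parts of length $N=\lfloor T/5\rfloor$, and put
$$\ell=\min\{d,N,\lceil D^{-2}\rceil\},\qquad\xi^2=\frac{L^4}{T\ell}\asymp L^4\Big(\varepsilon^2+\frac{D^2}T\Big).$$
We show that the risk is $O(\xi^2)$.

*Phase compensation.* In the first part, estimate (11) by depth-one circuits with input Bloch vectors $\hat x,\hat y$ and measurements $X,Y$. By Hoeffding's inequality, with probability at least $1-T^{-2}$ we obtain $\varphi_0$ whose distance to $\varphi$ modulo $\pi$ is
$$\lesssim D+\sqrt{(\log T)/T}\le D+d^{-1/2}.$$
Failure contributes $O(T^{-2})$ to the risk. Condition on a successful value of $\varphi_0$. Lemma 13 then applies to every block of length $\ell$.

*A first estimate.* In the next two parts, average the statistic of Lemma 13 for $u=\hat x$ and for $u=\hat y$. Project the resulting horizontal vector onto the disc of radius $2/d$, and call the result $v$. This disc contains $re_\beta$, so
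$$\mathbb E|v-re_\beta|^2\lesssim\xi^2+r^2D^2.$$
The estimator $\hat\theta_1=\frac12\arcsin|v|$ has risk of at most the same order.

Put $m=v+\sqrt{1-|v|^2}\,\hat z$ and $\rho=\max_t|n_t-m|$. Then
$$m_z\ge\tfrac12,\qquad\rho\lesssim1/d,\qquad\mathbb E\rho^2\lesssim\xi^2+r^2D^2,\qquad\mathbb E|v|^2\lesssim r^2+\xi^2.$$

*Bias correction.* Write $v=|v|u$ with $u$ a horizontal unit vector. For every $t$,
$$m_z\cos2\theta=m\cdot n_t-|v|\,u\cdot n_t.$$
In each block of the fourth part, toss a fair coin and record either
$$W=\frac{1+2F}{m_z}\qquad\text{or}\qquad W=\frac{1-2|v|G}{m_z}.$$
Here $F$ is the statistic of Lemma 7(a) without echo, obtained from $\ell$ depth-one circuits, and $G$ is the statistic of Lemma 13.

Given $v$, the bias of $W$ for $\cos2\theta$ is $O(|v|\xi)$. The axes are unit vectors, so Lemma 7(a) applies with $h=\rho^2/2$ and gives $\mathbb EF^2\lesssim\rho^2/\ell$. Hence $\operatorname{Var}W\lesssim\rho^2/\ell+|v|^2L^4/\ell^2$. Averaging the blocks, and then averaging over $v$,
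$$\mathbb E(\bar W-\cos2\theta)^2\lesssim\frac{\xi^2+r^2D^2}T+(r^2+\xi^2)\xi^2.$$
Since $\xi^2\le L^4/T$, inequality (6) shows that, for $r>0$, the estimator $\hat\theta_2=\Theta(\bar W)$ has risk
$$\lesssim\xi^2\Big(1+\frac{L^4}{Tr^2}\Big).$$

*Selection.* Obtain $Q$ as in (10) from the last part. Output $\hat\theta_2$ if $Q\ge L^4$, and $\hat\theta_1$ otherwise.

Markov's inequality gives $\Pr(Q\ge L^4)\le\min\{1,\lambda/L^4\}$, so $\hat\theta_2$ contributes $O(\xi^2)$.

We also have $\lambda\Pr(Q<L^4)\le4L^4$. This is trivial for $\lambda\le2L^4$ and follows from Chebyshev's inequality otherwise. Thus $\hat\theta_1$ contributes $\lesssim\xi^2+L^4D^2/T\lesssim\xi^2$. ∎
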